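\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\pa}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\bf Nonlinear instability of linearly stable wave equations coupled by velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear string coupled by velocities to a damped quasilinear string, on an interval with Dirichlet conditions. The stress law is odd, hardening and asymptotically linear, and the constant coupling matrix makes the linearized system exponentially stable. We prove that the rest state is nevertheless unstable in the energy norm exactly when the linear string is anti-damped. In that case, for an open dense set of finite energy data, every entropy solution has exponentially growing energy. Such solutions exist at least for bounded data. We also find an explicit exponent $s_*$, which can be arbitrarily large, with the following property. If $s<s_*$, exponential growth occurs for some smooth data that are arbitrarily small in $H^s$. If $s>\max\{s_*,3/2\}$, all small data in $H^s$ give exponentially decaying solutions.
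\end{abstract}

\section{Introduction and Main Results}

The subject of this paper is the passage from linear to nonlinear stability for wave equations coupled by velocities. We ask whether the coupling coefficients that stabilize the linear system still do so when one equation is quasilinear.

Cui and Wang \cite{CW} considered the system
\begin{equation}\label{lin}
\begin{cases}
u_{tt}-\Delta u+\alpha u_t+\beta v_t=0,\\
v_{tt}-\Delta v+\gamma u_t+\eta v_t=0
\end{cases}
\end{equation}
on a bounded domain, with Dirichlet conditions and real constant coefficients. They proved that it is exponentially stable if and only if
\begin{equation}\label{CW}
\alpha+\eta>0,\qquad \alpha\eta-\beta\gamma>0,
\end{equation}
which says that the spectrum of $B=\left(\begin{smallmatrix}\alpha&\beta\\ \gamma&\eta\end{smallmatrix}\right)$ lies in the open right half-plane. Condition \eqref{CW} allows $\alpha<0$. Thus an anti-damped equation can be stabilized by coupling it to a damped one, although the energy is not monotone. For unequal speeds they gave a stronger sufficient condition, which adds $\alpha>0$ and $\eta>0$ \cite[Theorem 4.3]{CW}. Variable coefficients are treated in \cite{Klein,CW2}, nonlinear damping in \cite{AWY} and semilinear terms in \cite{AKL}. In these four works the energy is nonincreasing.

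For quasilinear hyperbolic systems, linear stability is known to imply nonlinear stability in several settings. Faye and Rodrigues \cite[Theorem 2]{FR} proved that, for a strictly hyperbolic system of balance laws on the line, a spectral gap implies exponential stability of a constant state in $H^2$. They expect no new dynamical phenomenon when strict hyperbolicity is relaxed. Results in several dimensions, under spectral and structural hypotheses, are given in \cite{KOR,Sro}. For entropy solutions, decay holds under a diagonal dominance condition \cite{DH}.

On the other hand, the linearization principle in infinite dimensions needs more than formal differentiability, see \cite{AM}. The closest negative result known to us is due to Coron and Nguyen \cite{CN}. For hyperbolic systems coupled at the boundary, they showed that a condition which gives exponential stability in $H^2$ need not give it in $C^1$. Their construction uses the dependence of the speeds on the solution, as ours does.

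We shall see that the principle can fail in a much stronger way. The energy itself can grow exponentially, for all large times, from smooth data that are arbitrarily small in a prescribed Sobolev norm. This happens for the system
\begin{equation}\label{sys}
\begin{cases}
u_{tt}-u_{xx}+\alpha u_t+\beta v_t=0 &\text{in }(0,+\infty)\times(0,\pi),\\
v_{tt}-\sigma(v_x)_x+\gamma u_t+\eta v_t=0 &\text{in }(0,+\infty)\times(0,\pi),\\
u=v=0 &\text{at }x=0,\pi,\\
(u,u_t,v,v_t)(0)=(u^0,u^1,v^0,v^1).
\end{cases}
\end{equation}
Throughout the paper, $\sigma\in C^\infty(\R)$ is odd and satisfies
\begin{equation}\label{H}
\begin{gathered}
\sigma'(0)=1,\qquad \sigma'''(0)>0,\qquad \sigma''(z)>0\ \text{ for }z>0,\\
\sigma(z)-c^2z\ \text{ is bounded for some constant }c>0.
\end{gathered}
\end{equation}
An example, for any $c>1$, is the usual law for the transverse motion of a Hookean string,
\[
\sigma(z)=c^2z-(c^2-1)\frac{z}{\sqrt{1+z^2}} .
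\]
The linearization of \eqref{sys} at rest is \eqref{lin}. Note that its characteristic speeds $\pm1$ are double.

We extend $u,v$ as odd functions of $x\in\T=\R/2\pi\mathbb Z$ and write
\[
V=v_t,\qquad Z=v_x,\qquad W=(u_t,u_x,V,Z),\qquad W_0=W(0).
\]
Let $\cH^s$ be the space of all $W\in H^s(\T)^4$ that arise from odd functions in this way, with norm $\|\cdot\|_s$. Then $\cH^0$ is the energy space. With $\Phi(z)=\int_0^z\sigma$, the energy is
\[
E(t)=\int_0^\pi \Big(\tfrac12u_t^2+\tfrac12u_x^2+\tfrac12V^2+\Phi(Z)\Big)dx\ \asymp\ \|W(t)\|_0^2 .
\]
Since shocks may form, we work with weak solutions.

\begin{defn}\label{def}
An \emph{entropy solution} of \eqref{sys} is a distributional solution on $(0,+\infty)\times\T$, with $W\in L^\infty_{\rm loc}([0,+\infty);\cH^0)$, that takes the initial data and satisfies, for $\theta=\pm\frac12$,
\begin{multline}\label{ent}
\pa_t\Big(\tfrac12V^2+\Phi(Z)+\theta VZ\Big)
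-\pa_x\Big(V\sigma(Z)+\theta\big(\tfrac12V^2+Z\sigma(Z)-\Phi(Z)\big)\Big)\\
\le (V+\theta Z)f,\qquad f=-\gamma u_t-\eta V .
\end{multline}
The inequality is understood in the sense of distributions on $[0,+\infty)\times\T$, with the initial data included.
\end{defn}

These are Lax's inequalities for two convex entropies, and their mean is the local energy inequality. Entropy solutions exist whenever $W_0$ is bounded (Proposition \ref{exist}). We do not assume that they are unique.

Our first result decides which coefficients give stability in the energy space.

\begin{thm}\label{thm1}
Assume \eqref{CW}, \eqref{H} and $\eta>0$. The rest state of \eqref{sys} is Lyapunov stable in the energy norm if and only if $\alpha\ge0$. More precisely:

i) If $\alpha\ge0$, every entropy solution satisfies $E(t)\le CE(0)$. If $\alpha>0$, there is $\mu>0$ such that $E(t)\le Ce^{-\mu t}E(0)$.

ii) Let $\alpha<0$ and $0<\rho<|\alpha|/2$. There is a constant $C_\rho$ such that, whenever
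\begin{equation}\label{crit}
\big\||u^1|+|u^0_x|\big\|_{L^\infty(0,\pi)}>C_\rho\big(E(0)^{1/4}+E(0)^{1/2}\big),
\end{equation}
every entropy solution satisfies
\begin{equation}\label{grow}
\lim_{t\to+\infty}e^{-2\rho t}E(t)=+\infty .
\end{equation}
The data satisfying \eqref{crit}, where the left side may be infinite, form an open dense subset of $\cH^0$.
\end{thm}

The second result tells how much smoothness restores the conclusion of the linear theory. Under \eqref{CW}, the amplitude of solutions of \eqref{lin} on $(0,\pi)$ has the optimal decay rate
\begin{equation}\label{omega}
\omega=-\max\{\re\lambda:\ \det(\lambda^2I+\lambda B+I)=0\}>0 .
\end{equation}

\begin{thm}\label{thm2}
Assume \eqref{CW}, \eqref{H} and $\alpha<0$, and set
\[
s_*=1+\frac{|\alpha|}{4\omega}.
\]

i) Let $s>\max\{s_*,3/2\}$. There is $\ve_0>0$ such that, if $\|W_0\|_s\le\ve_0$, then \eqref{sys} has a global classical solution. It is the only entropy solution, and $E(t)\le C_{\omega'}e^{-2\omega't}\|W_0\|_s^2$ for every $\omega'<\omega$.

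ii) Let $0\le s<s_*$, $0<\rho<|\alpha|/2$ and $\ve_0>0$. There is $W_0\in\bigcap_r\cH^r$ with $\|W_0\|_s<\ve_0$ such that every entropy solution satisfies \eqref{grow}.
\end{thm}

\begin{rem}
The four roots in \eqref{omega} have sum $-(\alpha+\eta)$. Hence $4\omega\le\alpha+\eta$ and
\[
s_*\ge\frac{\eta}{\alpha+\eta}.
\]
The threshold in Theorem \ref{thm2} is sharp whenever $s_*\ge3/2$, in particular when $\eta\le3|\alpha|$. For $\alpha=-1$, $\beta=-\gamma=2$ and $\eta=1+1/m$ with $m\ge1$, we get $s_*\ge m+1$. So there is no $s$ for which exponential stability of the linearization, together with smallness of the data in $H^s$, guarantees that the energy stays bounded.
\end{rem}

\begin{rem}
Here is the heuristic picture. Let $g=|\alpha|/2$. The stabilization in \eqref{lin} relies on resonance. A pulse of width $\ell$ in $u$ stops feeling the second string when the two speeds differ by much more than $\ell$, and it then grows like $e^{gt}$. A long wave of amplitude $e^{-\omega t}$ changes the second speed by $e^{-2\omega t}$, so it shelters the pulse until $e^{-2\omega t}\approx\ell$. If the pulse has reached the amplitude $\ell^{1/2}$ by then, it detunes the second string by itself from that time on. The initial amplitude needed is $\ell^{1/2+g/(2\omega)}$, and the $H^s$ norm of such a pulse is $\ell^{s_*-s}$.
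\end{rem}

Section 2 contains the existence of solutions, the linear estimate and the dissipative case, and reduces the rest to Proposition \ref{main}. That proposition is proved in Section 3. The central step is Lemma \ref{flux}, which bounds the motion of the second string along the characteristics of the first one, for every entropy solution. Section 4 gives an extension and lists what remains open. The Appendix states the classical results that we use.

\section{Preliminaries}

We write $\Lambda=(1-\pa_x^2)^{1/2}$ and $\|h\|_s=\|\Lambda^sh\|_{L^2(\T)}$, and we denote by $\|\cdot\|_\infty$ the norm of $L^\infty(\T)$. Assumption \eqref{H} implies $c>1$ and
\begin{equation}\label{sig}
1\le\sigma'\le c^2,\qquad \sigma'(z)-1\asymp\min\{z^2,1\}.
\end{equation}
The function $R(z)=\sigma(z)-z$ vanishes to third order at $0$.

An entropy solution is weakly continuous in time with values in $\cH^0$. Since the first equation is linear, $(u_t,u_x)$ is strongly continuous and satisfies the usual energy identity. Differential inequalities in time are meant in the sense of distributions. They can be integrated from $t_0=0$ and from almost every $t_0>0$, and we call such times \emph{regular}. The resulting upper bounds on norms hold for all $t\ge t_0$, by weak lower semicontinuity.

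\begin{prop}\label{exist}
For every $W_0\in\cH^0\cap L^\infty(\T)^4$, System \eqref{sys} has an entropy solution.
\end{prop}

\begin{proof}
Write \eqref{sys} as a first order system for $W=(W_1,W_2,V,Z)$. Add $\ve W_{xx}$ to its right side and mollify the data. This preserves the parities and the zero means.

Let $\Gamma(z)=\int_0^z\sqrt{\sigma'}$. Each of the eight functions $\pm W_1\pm W_2$ and $\pm V\pm\Gamma(Z)$ solves a scalar transport-diffusion equation with a source of size $O(|W|)$. The equations for $V\pm\Gamma(Z)$ and $-V\pm\Gamma(Z)$ have the additional source $\mp\ve\Gamma''(Z)Z_x^2$. At a point where such a function equals $|V|+|\Gamma(Z)|$ we have $\pm Z\ge0$, so this additional source is nonpositive. The maximum principle, applied to the largest of the eight functions, gives $\|W(t)\|_\infty\le Ce^{Ct}\|W_0\|_\infty$. Hence the approximate solutions are global.

The energy identity bounds $\sqrt\ve\,(V_x,Z_x)$ in $L^2_{\rm loc}$. For every smooth entropy pair $(\mathsf e,\mathsf q)$ of the second string,
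\[
\pa_t\mathsf e+\pa_x\mathsf q=\ve\,\pa_x^2\mathsf e-\ve D^2\mathsf e\,[(V_x,Z_x),(V_x,Z_x)]+\mathsf e_Vf .
\]
The first term on the right tends to $0$ in $H^{-1}_{\rm loc}$, and the other two are bounded in $L^1_{\rm loc}$. By Lemma \ref{DiP}, a subsequence of $(V,Z)$ converges almost everywhere. We may assume that $(W_1,W_2)$ converges weakly, which is enough because it enters linearly. The entropies in \eqref{ent} are convex, since $\sigma'\ge1$. So the limit is an entropy solution.
\end{proof}

Let $S(t)$ be the group generated by \eqref{lin} on $\cH^r$. The next estimate is essentially \cite[Corollary 3.1]{CW}. We include a short proof.

\begin{lem}\label{linear}
Under \eqref{CW} we have $\omega>0$, and $\|S(t)W_0\|_r\le C(1+t)^3e^{-\omega t}\|W_0\|_r$ for all $r$ and all $t\ge0$.
\end{lem}

\begin{proof}
Expand $u=\sum u_k\sin kx$ and $v=\sum v_k\sin kx$. The vector $(u_k',ku_k,v_k',kv_k)$ solves a system $X'=A_kX$, where $A_k+A_k^*$ does not depend on $k$. The eigenvalues of $A_k$ are the roots of $\lambda^2+\mu\lambda+k^2$, where $\mu$ is an eigenvalue of $B$. They satisfy $(1+k^2/|\lambda|^2)\re\lambda=-\re\mu<0$. The larger real part is
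\[
-\frac{\re\mu}2+\frac12\Big(\frac{|\mu^2-4k^2|+\re(\mu^2-4k^2)}2\Big)^{1/2},
\]
which is nonincreasing in $k$. Thus $\re\lambda\le-\omega<0$ for all $k\ge1$.

Put $A_k$ in unitary triangular form. Its strictly upper triangular part $N_k$ is also that of $A_k+A_k^*$, so it is bounded uniformly in $k$. The Dyson expansion in $N_k$ stops after four terms and gives $|e^{tA_k}|\le e^{-\omega t}\sum_{j\le3}(t|N_k|)^j/j!$.
\end{proof}

Every entropy solution satisfies, mode by mode, Duhamel's formula
\begin{equation}\label{duh}
W(t)=S(t)W_0+\int_0^tS(t-\tau)\big(0,0,R(Z)_x,0\big)(\tau)\,d\tau .
\end{equation}

The dissipative case follows from the weighted energy argument of \cite[Section 3.2]{CW}.

\begin{proof}[Proof of Theorem \ref{thm1} i)]
Choose $\kappa>0$ such that the form $\kappa\alpha a^2+(\kappa\beta+\gamma)ab+\eta b^2$ in $(a,b)$ is nonnegative, and positive definite if $\alpha>0$. If $\beta\gamma\ne0$, take $\kappa=|\gamma/\beta|$. If $\beta\gamma=0$, then $\alpha>0$, and a large or a small $\kappa$ will do. Let $E_\kappa$ be the energy in which the first string has weight $\kappa$. By \eqref{ent}, $E_\kappa'\le0$.

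If $\alpha>0$, then $E_\kappa'\le-c_0(\|u_t\|_0^2+\|v_t\|_0^2)$ with $c_0>0$. Let $J=\int_\T(uu_t+vv_t)\,dx$. Since $z\sigma(z)\ge z^2$, Poincar\'e's inequality gives
\[
J'\le C(\|u_t\|_0^2+\|v_t\|_0^2)-\tfrac12(\|u_x\|_0^2+\|v_x\|_0^2).
\]
For small $\delta>0$, the functional $E_\kappa+\delta J$ is equivalent to $E$ and decays exponentially.
\end{proof}

From now on $\alpha<0$. Then \eqref{CW} gives $\eta>0$ and $\beta\gamma<0$. Multiplying $u$ by $\sqrt{-\gamma/\beta}$ changes the energy by a bounded factor and does not change $\omega$. So we may assume that
\begin{equation}\label{normal}
B=\begin{pmatrix}-2g&\beta\\-\beta&\eta\end{pmatrix},\qquad g=\frac{|\alpha|}2,\quad \beta\ne0 .
\end{equation}
Fix $\rho\in(0,g)$. We call an entropy solution \emph{slow} if it does not satisfy \eqref{grow}.

\begin{prop}\label{main}
Assume \eqref{CW}, \eqref{H} and \eqref{normal}.

i) Let $r>\frac12$ and $s>\max\{r+1,\ r+\frac12+\frac g{2\omega}\}$. If $\|W_0\|_s$ is small enough, there is a global classical solution. It is the only entropy solution, and $\|W(t)\|_r\le C_{\omega'}e^{-\omega't}\|W_0\|_r$ for every $\omega'<\omega$.

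ii) Every slow solution satisfies $\|u^1-u^0_x\|_\infty\le C(\|W_0\|_0^{1/2}+\|W_0\|_0)$, where $C$ does not depend on the solution.

iii) If $0\le s<1+\frac g{2\omega}$, there are smooth data, arbitrarily small in $\cH^s$, from which no slow solution starts.
\end{prop}

Part i) with $r$ close to $\frac12$ gives Theorem \ref{thm2} i), and part iii) is Theorem \ref{thm2} ii). By parity, $\|u^1-u^0_x\|_\infty$ equals the left side of \eqref{crit}, so part ii) gives \eqref{grow}. The set defined by \eqref{crit} is open because the $L^\infty$ norm is lower semicontinuous on $L^2$. It is dense because it contains all data with $u^1$ unbounded. Being open and dense, it contains arbitrarily small bounded data, and for these Proposition \ref{exist} provides solutions. Thus Proposition \ref{main} also implies the rest of Theorem \ref{thm1}.

\section{Proof of Proposition \ref{main}}

\subsection{Energy method for smooth data}

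We prove part i), except for uniqueness, which is obtained in Section 3.2. We follow the classical scheme of interpolating between a decaying low norm and a growing high norm. By Lemma \ref{local}, it is enough to establish a priori estimates for smooth solutions.

Let $\mu=1/(s-r)\in(0,1)$. The assumption on $s$ says that $(2-\mu)\omega>\mu g$. Choose $\omega_1\in(0,\omega)$ and $g_1>g$ such that $\chi=(2-\mu)\omega_1-\mu g_1>0$. Put
\[
p(t)=\|W(t)\|_r\|W(t)\|_{r+1},
\]
and suppose that $p(t)\le e^{-\chi t}$ on $[0,t_1]$. Then $\|W\|_\infty\le C$ and $\int_0^{t_1}p\le1/\chi$.

\emph{The low norm.} Lemma \ref{KP} gives $\|R(Z)_x\|_r\le C\|Z\|_\infty^2\|Z\|_{r+1}\le Cp\|W\|_r$. By \eqref{duh}, Lemma \ref{linear} and Gronwall's inequality,
\begin{equation}\label{low}
\|W(t)\|_r\le C_{\omega'}e^{-\omega't}\|W_0\|_r\qquad\text{for every }\omega'<\omega .
\end{equation}

\emph{The high norm.} Define
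\begin{align*}
H_s&=\frac12\int_\T\big((\Lambda^su_t)^2+(\Lambda^su_x)^2+(\Lambda^sV)^2+\sigma'(Z)(\Lambda^sZ)^2\big)dx,\\
J_s&=\int_\T\Lambda^su\,\Lambda^su_t\,dx .
\end{align*}
Since $\sigma''(0)=0$, the first derivatives of $\sigma'(Z)$ in $t$ and $x$ are bounded by $Cp$. Lemma \ref{KP} gives $\|[\Lambda^s,\sigma'(Z)]Z_x\|_0\le Cp\|W\|_s$. The coupling terms cancel by \eqref{normal}, and $\eta>0$. Therefore
\[
H_s'\le2g\|u_t\|_s^2+CpH_s,\qquad
J_s'=\|u_t\|_s^2-\|u_x\|_s^2+O(\|u\|_s\|W\|_s),
\]
and so
\[
(H_s-gJ_s)'\le2gH_s+C\|u\|_s\|W\|_s+CpH_s .
\]
We have $\|u\|_s\le C\|W\|_{s-1}$. By interpolation and \eqref{low}, for every $\delta>0$,
\[
|J_s|+\|u\|_s\|W\|_s\le\delta H_s+C_\delta\|W_0\|_s^2 .
\]
Take $\delta$ small and then $K$ large. The functional $F=H_s-gJ_s+K\|W_0\|_s^2$ satisfies $F\ge\frac12H_s$ and $F'\le(2g_1+Cp)F$. Hence
\begin{equation}\label{high}
\|W(t)\|_s\le Ce^{g_1t}\|W_0\|_s .
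\end{equation}

Since $\|W\|_{r+1}\le\|W\|_r^{1-\mu}\|W\|_s^\mu$, the bounds \eqref{low} and \eqref{high} give
\[
p(t)\le C\|W_0\|_s^2\,e^{-\chi t}\quad\text{on }[0,t_1],
\]
with $C$ independent of $t_1$. For small data this improves the assumption on $p$, which therefore holds as long as the solution exists. By \eqref{high} and Lemma \ref{local} the solution is global, and \eqref{low} holds for all $t$.

\subsection{Multiplier method}

Let $W$ be an entropy solution and let $\bar W$ be a global $C^1$ solution with $|\bar Z|\le1$. The choice $\bar W=0$ is allowed. A tilde denotes the difference between the two solutions, for instance $\tilde\sigma=\sigma(Z)-\sigma(\bar Z)$. Set
\[
n(t)=\|\tilde W(t)\|_0,\qquad
\Pi=\Phi(Z)-\Phi(\bar Z)-\sigma(\bar Z)\tilde Z,\qquad
\Sigma=\tilde\sigma-\sigma'(\bar Z)\tilde Z .
\]
By \eqref{sig} and Taylor's formula, $\Pi\asymp\tilde Z^2$ and $|\Sigma|\le C\tilde Z^2$. We first apply the relative entropy method of Dafermos and DiPerna, see \cite[Chapter V]{Daf}.

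\begin{lem}
For $|\theta|\le\frac12$,
\begin{multline}\label{rel}
\pa_t\Big(\tfrac12\tilde V^2+\Pi+\theta\tilde V\tilde Z\Big)
-\pa_x\Big(\tilde V\tilde\sigma+\theta\big(\tfrac12\tilde V^2+\tilde Z\tilde\sigma-\Pi\big)\Big)\\
\le(\tilde V+\theta\tilde Z)\tilde f+(\bar V_x+\theta\bar Z_x)\Sigma .
\end{multline}
\end{lem}

\begin{proof}
Inequality \eqref{ent} is affine in $\theta$, so it holds for $|\theta|\le\frac12$. For $\bar W$ it is an equality. Put $a=\bar V+\theta\bar Z$ and $b=\sigma(\bar Z)+\theta\bar V$. These functions are $C^1$, and
\[
a_t-b_x=\bar f,\qquad b_t=\sigma'(\bar Z)a_x+\theta\bar f .
\]
From $\tilde V_t-\tilde\sigma_x=\tilde f$ and $\tilde Z_t=\tilde V_x$ we obtain
\[
\pa_t(a\tilde V+b\tilde Z)-\pa_x(a\tilde\sigma+b\tilde V)=a\tilde f+(\tilde V+\theta\tilde Z)\bar f-a_x\Sigma .
\]
Subtracting this identity and the equality for $\bar W$ from \eqref{ent} gives \eqref{rel}.
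\end{proof}

Let $H=\int_\T(\frac12\tilde u_t^2+\frac12\tilde u_x^2+\frac12\tilde V^2+\Pi)\,dx$, so that $H\asymp n^2$. Integrate \eqref{rel} with $\theta=0$ and add the energy identity for $\tilde u$. By \eqref{normal},
\begin{equation}\label{relE}
H'\le2g\|\tilde u_t\|_0^2+C\|\bar W_x\|_\infty H .
\end{equation}
In particular $n(0)=0$ implies $W=\bar W$. This completes the proof of Proposition \ref{main} i).

In the rest of Section 3 we assume that $\|\bar W(t)\|_{W^{1,\infty}}\le1$ for all $t$. Then \eqref{relE} gives, for every regular time $t_0$,
\begin{equation}\label{crude}
n(t)\le C_0\,n(t_0),\qquad t_0\le t\le t_0+2 .
\end{equation}

We now use the multiplier $\phi(x-t)\tilde v_x$. It is of the type that gives trace estimates for linear waves \cite{Kom}, but it is placed on a characteristic of the other string. For a linear second string this multiplier would give no control of the waves that travel along this characteristic. Here the nonlinearity supplies such control.

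\begin{lem}\label{flux}
Let
\[
D=\tfrac12(\tilde V+\tilde Z)^2+\tilde Z^2\int_0^1\tau\big(\sigma'(\bar Z+\tau\tilde Z)-1\big)d\tau .
\]
Then, pointwise,
\begin{equation}\label{point}
|\tilde V|\le C(D^{1/2}+D^{1/4}),\qquad |\bar Z|\,|\tilde V|\le CD^{1/2}.
\end{equation}
Moreover, for every interval $I\subset\T$ and every integer $j\ge0$,
\begin{equation}\label{fluxest}
\int_j^{j+1}\frac1{|I|}\int_ID(t,t+y)\,dy\,dt\le Cn_j^2,\qquad n_j=\sup_{[j,j+1]}n .
\end{equation}
The constant $C$ does not depend on $I$, $j$, $W$ or $\bar W$.
\end{lem}

\begin{proof}
If $|\bar Z|\ge2|\tilde Z|$, then $|\bar Z+\tau\tilde Z|\ge|\bar Z|/2$ for all $\tau\in[0,1]$. Otherwise $|\bar Z+\tau\tilde Z|\ge|\tilde Z|/8$ for $\tau$ outside an interval of length $\frac14$. In both cases \eqref{sig} gives
\[
D\ge\tfrac12(\tilde V+\tilde Z)^2+c_0\tilde Z^2\min\{\bar Z^2+\tilde Z^2,1\}
\]
with $c_0>0$. Since $|\tilde V|\le|\tilde V+\tilde Z|+|\tilde Z|$ and $|\bar Z|\le1$, this implies \eqref{point}.

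An integration by parts gives $\tilde Z\tilde\sigma-\Pi=\int_{\bar Z}^Z(z-\bar Z)\sigma'(z)\,dz$. Hence
\[
D=\tilde V\tilde Z+\tfrac12\tilde V^2+\tilde Z\tilde\sigma-\Pi .
\]
Choose a periodic Lipschitz function $\phi$ with $|\phi|\le1$ and $\phi'=|I|^{-1}\mathbf 1_I-(2\pi)^{-1}$. Multiply \eqref{rel} with $\theta=\pm\frac12$ by the nonnegative function $\frac12(1\pm\phi(x-t))$. This is justified by mollifying $\phi$. Adding the two results and integrating over $\T$, we get
\[
\frac d{dt}\int_\T\Big(\tfrac12\tilde V^2+\Pi+\tfrac12\phi(x-t)\tilde V\tilde Z\Big)dx+\frac12\int_\T\phi'(x-t)D\,dx\le Cn^2 .
\]
The first integral and $\int_\T D\,dx$ are both $O(n^2)$. Integration over $(j,j+1)$ gives \eqref{fluxest}.
\end{proof}

For a given interval $I$, write
\[
\nu(t)=\frac1{|I|}\int_I|\tilde V(t,t+y)|\,dy .
\]
Lemma \ref{flux} and H\"older's inequality give
\begin{equation}\label{nu}
\int_j^{j+1}\nu(t)\,dt\le C(n_j+n_j^{1/2}).
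\end{equation}

\subsection{Fourier mode analysis}

Inequality \eqref{relE} allows $n$ to grow like $e^{2gt}$. We need better bounds, both at small and at large amplitudes. Fix
\[
0<\delta<\min\{g-\rho,\ g/3\}.
\]
From now on, constants may depend on $\rho$ and $\delta$. They never depend on $W$, $\bar W$ or $I$.

\begin{lem}\label{small}
There is $\ve_\delta\in(0,1)$ with the following property. If $\sup_t\|\bar W(t)\|_{W^{1,\infty}}\le\ve_\delta$ and $n(0)e^{(g+\delta)T}\le\ve_\delta$, then $n(t)\le Cn(0)e^{(g+\delta)t}$ on $[0,T]$.
\end{lem}

\begin{proof}
Suppose first that $n$ and $\|\bar W\|_{W^{1,\infty}}$ are at most $\ve_1$ on $[0,t_1]$. Let $N$ be the supremum of $e^{-(g+\delta)t}n(t)$ on this interval. Since $|R'(z)|\le C|z|$,
\[
\|R(Z)-R(\bar Z)\|_{L^1}\le C\ve_1n .
\]
For the Fourier modes $k\le K$ of $\tilde u$ we use \eqref{duh} and the boundedness of $S(t)$. The modes $k>K$ of $\tilde u$ have total norm at most $n/K$. Thus
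\[
\|\tilde u(t)\|_0\le\Theta e^{(g+\delta)t},\qquad \Theta=Cn(0)+(K^{-1}+C_K\ve_1)N .
\]
The function $J=\int_\T\tilde u\tilde u_t\,dx$ satisfies $J'=\|\tilde u_t\|_0^2-\|\tilde u_x\|_0^2+O(n\|\tilde u\|_0)$ and $|J|\le n\|\tilde u\|_0$. Together with \eqref{relE}, this gives
\[
(H-gJ)'\le2g(H-gJ)+Cn\|\tilde u\|_0+C\ve_1n^2 .
\]
Integrating, we obtain $N^2\le C(n(0)^2+N\Theta+\ve_1N^2)$. Choose $K$ large and then $\ve_1$ small. It follows that $N\le C_1n(0)$, where $C_1\ge1$ does not depend on $t_1$.

Now take $\ve_\delta=\ve_1/(C_0C_1)$, with $C_0\ge1$ as in \eqref{crude}. Then $n\le\ve_1$ on $[0,1]$. If $n\le\ve_1$ on $[0,j]\cap[0,T]$, then $n\le C_1\ve_\delta$ there. By \eqref{crude}, $n\le\ve_1$ on $[0,j+1]\cap[0,T]$. By induction the first part of the proof applies on $[0,T]$.
\end{proof}

At large amplitudes the second string is close to a linear string with speed $c$. This gives a bound that is uniform over all slow solutions.

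\begin{lem}\label{large}
Every slow solution satisfies, for every regular time $t_0$,
\[
\|W(t)\|_0\le C\big(1+\|W(t_0)\|_0\big)e^{(g-\delta)(t-t_0)},\qquad t\ge t_0 .
\]
\end{lem}

\begin{proof}
Let $h_k(t)$ be the cosine coefficients of $\sigma(Z)-c^2Z$. By \eqref{H}, $\sum_kh_k^2\le C$. The vector $X_k=(u_k',ku_k,v_k',ckv_k)$ satisfies
\[
X_k'=M_kX_k-kh_ke_3,\qquad
M_k=\begin{pmatrix}2g&-k&-\beta&0\\k&0&0&0\\ \beta&0&-\eta&-ck\\0&0&ck&0\end{pmatrix}.
\]
The limit of $M_k/k$ has the simple eigenvalues $\pm\mathrm i$ and $\pm\mathrm ic$. By first order perturbation theory, the eigenvalues of $M_k$ are
\[
\pm\mathrm ik+g+O(1/k),\qquad \pm\mathrm ick-\eta/2+O(1/k),
\]
and the eigenprojections are within $O(1/k)$ of their limits.

Let $Q_k$ be the spectral projection of $M_k$ for the eigenvalues with real part greater than $\rho$. Then $Q_k=Q_\infty+O(1/k)$, where $Q_\infty=\operatorname{diag}(1,1,0,0)$. Only finitely many $k$ are not covered by these expansions. Hence there is $\rho_1>\rho$ such that, for all $k\ge1$ and $t\ge0$,
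\[
k|Q_ke_3|\le C,\qquad |e^{-tM_k}Q_k|\le Ce^{-\rho_1t}.
\]

The sequence $\xi=(Q_kX_k)_k\in\ell^2$ therefore solves $\xi'=M\xi+G$, where $M=\bigoplus_kM_kQ_k$ and $\|G(t)\|_{\ell^2}\le C$. It follows that $e^{-tM}\xi(t)$ has a limit in $\ell^2$. If the limit were not zero, we would have $\|\xi(t)\|_{\ell^2}\ge c_0e^{\rho_1t}$ for large $t$, with $c_0>0$, and the solution would not be slow. So
\[
\xi(t)=-\int_t^\infty e^{(t-\tau)M}G(\tau)\,d\tau,\qquad \|\xi(t)\|_{\ell^2}\le C .
\]

Put $A=1+\|W(t_0)\|_0$. For $k\le K$, Duhamel's formula and $\rho<g-\delta$ give $|(I-Q_k)X_k(t)|\le C_KAe^{(g-\delta)(t-t_0)}$. For $k>K$ we have $|Q_\infty X_k|\le|Q_kX_k|+C|X_k|/K$. Therefore
\[
\|(u_t,u_x)(t)\|_0\le C_KAe^{(g-\delta)(t-t_0)}+CK^{-1}\|W(t)\|_0 .
\]
The energy inequality for the second string, with $\eta>0$, gives
\[
\|(V,Z)(t)\|_0\le CA+C\int_{t_0}^t\|u_t\|_0\,d\tau .
\]
Let $N$ be the supremum of $e^{-(g-\delta)(t-t_0)}\|W(t)\|_0$ on a bounded interval $[t_0,t_1]$. The last two estimates give $N\le C_KA+CN/K$. We conclude by taking $K$ large.
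\end{proof}

\begin{cor}\label{both}
Let $\vartheta=(g-\delta)/(g+\delta)\in(\frac12,1)$. Suppose that $W$ is slow, $\sup_t\|\bar W(t)\|_{W^{1,\infty}}\le\ve_\delta$ and $n(0)\le\ve_\delta$. Then, for all $t\ge0$,
\[
n(t)\le Cn(0)e^{(g+\delta)t}\qquad\text{and}\qquad n(t)\le Cn(0)^\vartheta e^{(g-\delta)t}.
\]
\end{cor}

\begin{proof}
We may assume $n(0)>0$. Define $T_*\ge0$ by $n(0)e^{(g+\delta)T_*}=\ve_\delta$. Lemma \ref{small} gives $n(t)\le Ce^{(g+\delta)(t-T_*)}$ for $t\le T_*$. Lemma \ref{large}, applied from a regular time in $[T_*-1,T_*]$, gives $n(t)\le Ce^{(g-\delta)(t-T_*)}$ for $t\ge T_*$. On its own range, each of these bounds implies the other. So both hold for all $t$, and this is the claim.
\end{proof}

\subsection{Method of characteristics}

Along a characteristic of the first string, the amplitude grows like $e^{gt}$ unless the second string cancels it. The next lemma expresses this.

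\begin{lem}\label{char}
Suppose that $n(t)\le Le^{(g-\delta)t}$ for all $t\ge0$. Then, for every interval $I$,
\begin{equation}\label{key}
\Big|\frac1{|I|}\int_I(\tilde u_t-\tilde u_x)(0,y)\,dy\Big|\le CL+C\int_0^\infty e^{-gt}\nu(t)\,dt .
\end{equation}
\end{lem}

\begin{proof}
The function $P=\tilde u_t-\tilde u_x-g\tilde u$ satisfies
\[
(\pa_t+\pa_x)P=gP+g^2\tilde u-\beta\tilde V .
\]
Let $m(t)=|I|^{-1}\int_IP(t,t+y)\,dy$. Since $\|\tilde u\|_\infty\le Cn$, we have $|m'-gm|\le C(n+\nu)$. Also $|m|\le C|I|^{-1/2}n$, so $e^{-gt}m(t)\to0$. Integrating $(e^{-gt}m)'$ over $(0,+\infty)$ gives \eqref{key}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main} ii)]
Take $\bar W=0$. If $n(0)\le\ve_\delta$ we use Corollary \ref{both}, and otherwise Lemma \ref{large} with $t_0=0$. In both cases
\[
n(t)\le Cn(0)e^{(g+\delta)t},\qquad n(t)\le Le^{(g-\delta)t},\qquad L=C\big(n(0)^{1/2}+n(0)\big).
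\]
In \eqref{nu}, use the first bound for $n_j^{1/2}$ and the second for $n_j$. Since $(g+\delta)/2<g$, we get $\int_0^\infty e^{-gt}\nu\,dt\le CL$. By \eqref{key}, the mean of $u^1-u^0_x$ over every interval is at most $CL$ in absolute value. Lebesgue's differentiation theorem gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main} iii)]
\emph{Step 1. The parameters.} Since $2(s-1)\omega<g$, we can fix $\kappa\in(0,\omega)$ such that
\begin{equation}\label{kappa}
2(s-1)(\omega+5\kappa)<g-2\kappa .
\end{equation}
Then we take $\delta$ so small that $(1-\vartheta)(g+2\omega+8\kappa)\le\kappa/2$. For a large integer $T$, set
\[
\ve=e^{-2\kappa T},\qquad \ell=e^{-2(\omega+5\kappa)T},\qquad a=\ell^{1/2}e^{-(g-2\kappa)T}.
\]
All constants below are independent of $T$.

\emph{Step 2. The long wave.} Choose $\lambda=-\omega+\mathrm i\tau_0$ and $z\in\mathbb C^2\setminus\{0\}$ with $(\lambda^2I+\lambda B+I)z=0$. Since $\lambda\beta\ne0$, we have $z_2\ne0$, and we normalize $z_2=1$. The pair $(u,v)=\re(e^{\lambda t}z)\sin x$ solves \eqref{lin}. Let $W^{\rm lin}$ be the corresponding vector, and let $\bar W$ be the solution of \eqref{sys} with data $\ve W^{\rm lin}(0)$.

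Apply part i) with $r=2$ and a large Sobolev index. For large $T$, the solution $\bar W$ is global and $\|\bar W(t)\|_2\le C\ve e^{-(\omega-\kappa)t}$. Since $\|R(\bar Z)\|_2\le C\|\bar Z\|_2^3$, formula \eqref{duh} gives
\[
\|\bar W(t)-\ve W^{\rm lin}(t)\|_1\le C\ve^3e^{-(\omega-\kappa)t}.
\]
Hence, for $0\le t\le T$ and $y\in I=[0,\ell]$,
\[
\bar Z(t,t+y)=\ve e^{-\omega t}\big(\cos(\tau_0t)\cos t+O(e^{-3\kappa T})\big).
\]
Let $\mathcal G$ be the set of $t\in[0,T]$ at which both $|\cos t|$ and $|\cos(\tau_0t)|$ are at least $e^{-\kappa T}$. For large $T$,
\begin{equation}\label{good}
|\bar Z(t,t+y)|\ge\tfrac12e^{-(\omega+4\kappa)T},\qquad t\in\mathcal G,\ y\in I .
\end{equation}
The set $[0,T]\setminus\mathcal G$ meets each unit interval in a set of measure at most $Ce^{-\kappa T}$.

\emph{Step 3. The pulse.} Fix an odd function $\psi\in C_c^\infty(-1,1)$ with $\int_0^1\psi=1$. Define
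\[
W_0=\bar W(0)+\big(a\psi(x/\ell),0,0,0\big),\qquad |x|\le\pi .
\]
This datum is smooth. By \eqref{kappa},
\[
\|W_0\|_s\le C\ve+Ca\ell^{1/2-s}=C\ve+Ce^{(2(s-1)(\omega+5\kappa)-g+2\kappa)T}\longrightarrow0
\]
as $T\to+\infty$. With $I=[0,\ell]$, the left side of \eqref{key} equals $a$.

\emph{Step 4. The contradiction.} Suppose that a slow solution starts from $W_0$. We have $n(0)\asymp a\ell^{1/2}=e^{-(g+2\omega+8\kappa)T}$. For large $T$, Corollary \ref{both} and the choice of $\delta$ give
\[
n(t)\le Le^{(g-\delta)t},\qquad L=Ca\ell^{1/2}e^{\kappa T/2}\le Cae^{-\kappa T/2}.
\]
We split the integral in \eqref{key} into three parts, and sum each part over unit intervals.

On $\mathcal G$ we use \eqref{good}, the second bound in \eqref{point}, and \eqref{fluxest}:
\[
\int_{\mathcal G}e^{-gt}\nu\,dt\le Ce^{(\omega+4\kappa)T}\sum_{j\ge0}e^{-gj}n_j\le Ce^{(\omega+4\kappa)T}L\le Cae^{-\kappa T/2}.
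\]
On the rest of $[0,T]$ we use the Cauchy--Schwarz bound $\nu\le\ell^{-1/2}n$:
\[
\int_{[0,T]\setminus\mathcal G}e^{-gt}\nu\,dt\le Ce^{-\kappa T}\ell^{-1/2}L\le Cae^{-\kappa T/2}.
\]
After time $T$ we use \eqref{nu}. Since $\ell^{1/2}e^{-gT}=ae^{-2\kappa T}$, we have $Le^{-gT}\le Ca^2e^{-3\kappa T/2}$, and so
\[
\int_T^\infty e^{-gt}\nu\,dt\le CL+CL^{1/2}e^{-gT/2}\le Cae^{-\kappa T/2}.
\]
Therefore \eqref{key} yields $a\le Cae^{-\kappa T/2}$, where $C$ depends neither on $T$ nor on the solution. This is false for large $T$.
\end{proof}

\section{Extension and Remarks}

The instability is also present in higher dimensions. Consider, on $\T^d$,
\begin{equation}\label{multi}
\begin{cases}
u_{tt}-\Delta u+\alpha u_t+\beta v_t=0,\\
v_{tt}-\operatorname{div}\Big(\sigma(|\nabla v|)\dfrac{\nabla v}{|\nabla v|}\Big)+\gamma u_t+\eta v_t=0 .
\end{cases}
\end{equation}

\begin{thm}
Assume \eqref{CW}, \eqref{H} and $\alpha<0$. The linearization of \eqref{multi} is exponentially stable on functions with zero mean. Nevertheless, let $0\le s<s_*$ and $0<\rho<|\alpha|/2$. Then there are smooth data with zero mean, with $(u_t,\nabla u,v_t,\nabla v)(0)$ arbitrarily small in $H^s(\T^d)$, which admit a global weak solution satisfying the local energy inequality and \eqref{grow}.
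\end{thm}

\begin{proof}
The proof of Lemma \ref{linear} applies to every real $k\ge1$, which gives the first claim. For functions of $(t,x_1)$ only, \eqref{multi} reduces to the equations in \eqref{sys}, because $\sigma$ is odd. The second claim follows from Theorem \ref{thm2} ii) and Proposition \ref{exist}.
\end{proof}

\begin{rem}[Comparison with the linear theory]
The growth is not produced by shocks, which can only dissipate energy. Nor is it an effect of nonuniqueness, since it holds for every entropy solution. It comes from the loss of resonance between the strings. When $\eta>0$, the additional condition $\alpha>0$, which \cite{CW} imposes for unequal speeds, is thus needed, up to the case $\alpha=0$, even if the speeds agree exactly at rest. For sufficiently smooth small data, condition \eqref{CW} alone remains sufficient.
\end{rem}

\begin{rem}[Cases not covered]
Theorem \ref{thm2} says nothing about $s=s_*$, or about the range $s_*\le s\le3/2$ when $s_*<3/2$. The existence of entropy solutions is proved only for bounded data. The instability proof uses the linearity of the anti-damped string, so it does not cover two nonlinear strings or an anti-damped nonlinear string. General domains in dimension $d\ge2$ are not treated.
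\end{rem}

\appendix
\section{Appendix}

The first order system for $W$ is symmetrized by $\operatorname{diag}(1,1,1,\sigma'(Z))$. So the local theory of quasilinear symmetric hyperbolic systems applies, and the parities are preserved by uniqueness.

\begin{lem}[\cite{Kato}, {\cite[Chapter 5]{Tay}}]\label{local}
Let $s>3/2$ and $W_0\in\cH^s$. There is a unique maximal solution $W\in C([0,T^*);\cH^s)\cap C^1([0,T^*);\cH^{s-1})$. On compact subintervals of $[0,T^*)$ it depends continuously on $W_0\in\cH^s$. It is smooth if $W_0$ is smooth. If $T^*<+\infty$, then $\|W(t)\|_{W^{1,\infty}}$ is unbounded on $[0,T^*)$.
\end{lem}

\begin{lem}[\cite{KP}, {\cite[Chapter 3]{Tay}}]\label{KP}
For $s>0$ and functions on $\T$,
\begin{align*}
\|[\Lambda^s,F]G\|_0&\le C\big(\|F_x\|_\infty\|G\|_{s-1}+\|F\|_s\|G\|_\infty\big),\\
\|FG\|_s&\le C\big(\|F\|_\infty\|G\|_s+\|F\|_s\|G\|_\infty\big).
\end{align*}
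If $h$ is smooth, $h(0)=0$ and $\|Z\|_\infty\le K$, then $\|h(Z)\|_s\le C_K\|Z\|_s$. Consequently, if $h$ vanishes to order $j\ge1$ at $0$, then $\|h(Z)\|_s\le C_K\|Z\|_\infty^{j-1}\|Z\|_s$.
\end{lem}

The last lemma combines Murat's lemma with DiPerna's compactness theorem for the equations of elasticity.

\begin{lem}[\cite{DiP}, {\cite[Chapter XVII]{Daf}}]\label{DiP}
Let $\sigma$ be smooth, with $\sigma'>0$ and $z\sigma''(z)>0$ for $z\ne0$. Let $(V^\ve,Z^\ve)$ be locally uniformly bounded functions of $(t,x)$. Suppose that, for every smooth entropy pair $(\mathsf e,\mathsf q)$ of the system $V_t=\sigma(Z)_x$, $Z_t=V_x$, the sequence
\[
\pa_t\mathsf e(V^\ve,Z^\ve)+\pa_x\mathsf q(V^\ve,Z^\ve)
\]
is the sum of a precompact sequence in $H^{-1}_{\rm loc}$ and a bounded sequence in $L^1_{\rm loc}$. Then a subsequence of $(V^\ve,Z^\ve)$ converges almost everywhere.
\end{lem}

\end{document}
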